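# An Arrhenius Law for the Run Time of the Weighted Ensemble Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long weighted ensemble must run, with a given number $N$ of particles, to compute a mean first passage time. For a diffusion at inverse temperature $\beta$ that crosses a barrier $\Delta$ with no metastable intermediate, there is a sharp threshold at run time $e^{\beta\Delta/(N-1)}$, in every dimension. Before it, every unbiased selection rule that preserves the total weight almost certainly underestimates the flux by an exponential factor. After it, a new balanced selection rule is accurate. We also find the exact exponential rate of the smallest mean absolute error at every longer run time. This rate has a second transition, and only beyond that transition is it governed by the variance.

*Keywords:* weighted ensemble, rare events, mean first passage time, sample size, large deviations

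*Mathematics Subject Classification:* Primary 65C05; Secondary 65C35, 60F10

## 1. Introduction

Weighted ensemble [15, 22] estimates averages of a Markov chain from $N$ weighted particles. The particles follow the unmodified chain, and between steps some are duplicated and others discarded. A central application is the computation of mean first passage times. Particles that reach a target are returned to a source, and the passage time is read off from the steady state flux [2].

Aristoff [1] proved that weighted ensemble time averages converge for every fixed $N$, and traced this to the conservation of total weight. His theorem does not say how long a simulation of a rare event must run. Direct simulation needs a time of order $e^{\beta\Delta}$ to cross a barrier $\Delta$ at inverse temperature $\beta$. In this article, we ask how much of that time can be saved with $N$ particles.

The existing efficiency theory rests on the variance. The formulas in [1] guide the choice of parameters in [3]. Webber, Aristoff and Simpson [21] prove a variance lower bound of order $1/N$, and show that it can be approached as $N\to\infty$. In one dimension, the resulting gain is of exponential order $e^{\beta\Delta}$ [2]. A finite-horizon central limit theorem, again as $N\to\infty$, is proved in [18]. These results do not say how large $N$ must be for a given barrier.

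Related questions have been studied for other methods. Dean and Dupuis [9] design efficient splitting schemes in which the population is not capped. Cai and Dupuis [6] analyze one interacting particle scheme in one dimension. For adaptive multilevel splitting, an idealized version has relative variance $p^{-1/N}-1$ for an event of probability $p$ [14], while the small noise analysis in [7] sends $N\to\infty$ first. A lower bound on the number of particles for a restricted class of particle filters appears in [13].

Our main contribution is the exact exponential order of the run time that weighted ensemble needs, optimized over all selection rules. It is $e^{\beta\Delta/(N-1)}$ for every $N\ge2$. The lower bound holds even for rules that know the dynamics and the answer.

A second contribution is the best possible accuracy at every longer run time. It shows that variance is the wrong measure of cost here. For $N\geq3$ there is an exponentially wide range of run times in which every rule has exponentially large relative variance, and yet a suitable rule has exponentially small relative error. A similar gap is known for independent importance sampling [8], and sums of independent random exponentials also have two transitions [4]. Our samples are dependent, and their law is chosen adaptively by the rule.

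Section 2 describes the method and the new selection rule. Section 3 states the run time threshold (Theorem 1) and the error formula (Theorem 2). Section 4 compares these with direct Monte Carlo and with the variance, and gives two examples. The proofs are collected in Section 5.

## 2. Description of the method

Let $K$ be a Markov kernel with stationary distribution $\mu$, let $f$ be the indicator of a set, and put $p=\int f\,d\mu$. Throughout,
$$N\ge2,\qquad n=N-1.$$

At time $t$ there are *parents* $\xi_t^1,\dots,\xi_t^N$ with nonnegative weights $\omega_t^1,\dots,\omega_t^N$. Unless we say otherwise, they all start at a point $x_0$ with weight $1/N$. The *selection* step produces *children* $\hat\xi_t^j=\xi_t^{\mathrm{par}(j)}$, $j=1,\dots,N$, with nonnegative weights $\hat\omega_t^j$. Write $\mathcal F_t$ and $\hat{\mathcal F}_t$ for the history just before and just after this step. A *selection rule* is any way of choosing the children such that
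$$\sum_{j=1}^N\hat\omega_t^j=1,\qquad \mathbb E\Big[\sum_{j:\,\mathrm{par}(j)=i}\hat\omega_t^j\,\Big|\,\mathcal F_t\Big]=\omega_t^i\quad\text{for each }i. \tag{1}$$

In the *mutation* step, the particles $\xi_{t+1}^j\sim K(\hat\xi_t^j,\cdot)$ are drawn independently given $\hat{\mathcal F}_t$, and $\omega_{t+1}^j=\hat\omega_t^j$. The estimate of $p$ after $T$ steps is
$$\theta_T=\frac1T\sum_{t=0}^{T-1}Z_t,\qquad Z_t=\sum_{i=1}^N\omega_t^if(\xi_t^i).$$

The following rule attains our bounds. It depends on a bounded positive function $\psi$.

**Algorithm 1 (Balanced selection).** Put
$$\psi_i=\psi(\xi_t^i),\qquad S=\sum_i\omega_t^i\psi_i,\qquad S_+=\sum_i\omega_t^i(\psi_i-S)_+ .$$
If $S_+=0$, choose parent $i$ with probability $\omega_t^i$ and give it $N$ children of weight $1/N$. Otherwise:

1. Choose one pair $(i,j)$ with $\psi_i\le S<\psi_j$, with probability $\omega_t^i\omega_t^j(\psi_j-\psi_i)/S_+$.
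2. Assign mass $v_i=(\psi_j-S)/(\psi_j-\psi_i)$ to parent $i$, and mass $v_j=1-v_i$ to parent $j$.
3. Give $\lceil nv_i\psi_i/S\rceil$ children to parent $i$ and the remaining children to parent $j$. Divide each parent's mass equally among its children.

### 2.1. Algorithm details and remarks

- Algorithm 1 satisfies (1). It also preserves the weighted sum of $\psi$ exactly, and spreads it almost evenly (Lemma 1):
$$\sum_j\hat\omega_t^j\psi(\hat\xi_t^j)=S,\qquad \hat\omega_t^j\psi(\hat\xi_t^j)\le S/n\quad\text{for every }j. \tag{2}$$
- Unbiased sampling that preserves prescribed sums is called balanced sampling in survey statistics [10]. Steps 1 and 2 are the two-point decomposition familiar from Skorokhod embedding.
- Condition (1) describes the unbiased, weight-preserving methods singled out in the remark on total weight in [1]. It includes every choice of bins and particle allocation. Algorithm 1 is in this class, but it is not a binning scheme.
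- A rule may depend on $K$, $f$, $T$ and the entire history. It may skip selection steps, and it may use fewer than $N$ particles by assigning zero weights.

## 3. Main results

### 3.1. Low temperature setting

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $x_0\in\Omega$. Consider
$$dX_s=b(X_s)\,ds+\sqrt{2/\beta}\,dB_s, \tag{3}$$
where $b$ is smooth and bounded with bounded derivatives. We do not assume that $b$ is a gradient.

Let $\sigma$ be the exit time from $\Omega$, and let $\tau>0$ be the lag between selections. For $x\in\Omega$, let $K(x,\cdot)$ be the law of $X_{\tau\wedge\sigma}$ started at $x$. For $x\in\partial\Omega$, let $K(x,\cdot)=K(x_0,\cdot)$. Thus a particle that hits the boundary is recycled at the next step. With $f=1_{\partial\Omega}$, the renewal theorem gives the Hill relation
$$1/p=\mathbb E_{x_0}\lceil\sigma/\tau\rceil .$$

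The action of a Lipschitz path $\varphi$ is $\mathcal I(\varphi)=\frac14\int|\dot\varphi-b(\varphi)|^2ds$. Let $V(x)$ be the infimum of the action over paths from $x_0$ to $x$. The *barrier* is $\Delta=\min_{\partial\Omega}V$.

**Assumption 1.**

(a) The drift has finitely many zeros in $\bar\Omega$, and $x_0$ is one of them. Every solution of $\dot x=b(x)$ that stays in $\bar\Omega$ converges to a zero.

(b) The initial points whose solutions converge to $x_0$ or leave $\bar\Omega$ are dense in $\Omega$.

(c) The barrier $\Delta$ is positive.

(d) As $\beta\to\infty$, the lag satisfies $\tau\le\beta^{-2}$ and $\log\tau=o(\beta)$.

Parts (a)–(c) hold if $b=-\nabla U$ for a Morse function $U$ whose only local minimum in $\bar\Omega$ is $x_0$. Saddle points are allowed, so the target may lie beyond the transition state. Part (b) excludes metastable intermediates. It places us in the regime highlighted in [1], where relaxation to the steady state is much faster than first passage.

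From now on Assumption 1 holds, $N$ is fixed, and $\beta\to\infty$. We will see that $p=e^{-\beta\Delta+o(\beta)}$. The run time is
$$T=e^{c\beta+o(\beta)},\qquad c>0 .$$
By (d), the exponent $c$ is the same whether we count steps, physical time, or the total work $NT$.

### 3.2. Run time threshold

**Theorem 1 (Run time threshold).** Let $N\ge2$.

(a) If $c<\Delta/(N-1)$, there is $c'>0$ such that, for all large $\beta$ and every selection rule,
$$\mathbb P\big(\theta_T\le e^{-c'\beta}p\big)\ge1-e^{-c'\beta}.$$

(b) If $c>\Delta/(N-1)$, then Algorithm 1 with a suitable $\psi$ gives $\mathbb E|\theta_T/p-1|\to0$ exponentially fast in $\beta$.

Informally, particles that climb the barrier together divide the exponent by their number. Since the total weight is conserved, one particle must stay behind to hold it, and only $N-1$ can climb.

### 3.3. Error formula

**Theorem 2 (Optimal error).** Let $N\ge3$ and $c>\Delta/(N-1)$. Then
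$$\lim_{\beta\to\infty}-\frac1\beta\log\ \inf\ \mathbb E\Big|\frac{\theta_T}{p}-1\Big|=R(c),$$
where the infimum is over all selection rules, and
$$R(c)=\begin{cases}\dfrac{\big(\sqrt{(N-1)c}-\sqrt\Delta\big)^2}{N-2},&\dfrac{\Delta}{N-1}<c\le\dfrac{4(N-1)\Delta}{N^2},\\[3mm] \dfrac c2-\dfrac\Delta N,& c\ge\dfrac{4(N-1)\Delta}{N^2}.\end{cases}$$
The limit is unchanged if the infimum is restricted to Algorithm 1.

Thus the optimal error decays like $T^{-1/2}$ only after the second transition.

In general, our $\psi$ is built from the distribution of the exit time. Like the optimal bins in [21], it uses information that a practitioner would have to approximate. Section 4.1 gives a case where the potential energy suffices. We do not determine whether binned selection can attain these exponents, or what replaces them when there are metastable intermediates.

## 4. Comparison to direct Monte Carlo

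A fixed number of independent particles almost certainly records no exit when $c<\Delta$. By Theorem 1, two interacting particles do no better on the exponential scale, while three reduce the run time to its square root. In general, optimal weighted ensemble has the threshold of direct simulation at $N-1$ times the temperature.

Replicate runs do not avoid the threshold. The proof of Theorem 1(a) applies unchanged to the pooled estimate from any number of runs of total length $T$.

The proof of Theorem 2 also shows what a variance analysis would predict.

**Proposition 1 (Variance).** For $N\ge2$ and $c>0$, with the infimum over all selection rules,
$$\inf\operatorname{Var}(\theta_T/p)=e^{\beta(2\Delta/N-c)+o(\beta)}.$$

For $\Delta/(N-1)<c<2\Delta/N$, every rule therefore has exponentially large relative variance, although Algorithm 1 is already accurate. For large $N$, the run time suggested by the variance is nearly the square of the one needed.

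### 4.1. Examples

*Escape from a potential well.* Let $b=-\nabla U$ with $U(x_0)=0$. Suppose that $\Omega$ is a component of $\{U<\Delta\}$, and that $x_0$ is the only critical point in $\bar\Omega$. Then $V=U$ on $\bar\Omega$, so the barrier is $\Delta$.

**Proposition 2.** In this case Theorems 1(b) and 2 hold with Algorithm 1 restricted to the functions $\psi=e^{a\beta U}$, $0<a<1$, where a particle on $\partial\Omega$ is counted as being at $x_0$.

So the energy alone gives the optimal exponents, in any dimension.

*Success runs.* The second example is a longer version of the three-state chain in [1], and it allows $N$ to grow. On $\{0,\dots,L\}$, a fair coin sends $x$ to $\min(x+1,L)$ on heads and to $0$ on tails. Let $x_0=0$ and $f=1_{\{L\}}$, so that $p=2^{-L}$.

**Proposition 3.** For all $L,T\ge1$ and $N\ge2$, every selection rule satisfies
$$\mathbb E\sqrt{\theta_T/p}\le \sqrt T\,N(L+1)\,e^{-L/(12N)} .$$
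Algorithm 1 with a suitable $\psi$ satisfies $\mathbb E(\theta_T/p-1)^2\le CL^4\,4^{L/N}/T$, where $C$ is an absolute constant.

For this chain, an accurate estimate at a cost polynomial in $\log(1/p)$ therefore requires of order $\log(1/p)/\log\log(1/p)$ particles, and that many suffice.

## 5. Derivations

### 5.1. Notation

We write $\langle g\rangle_t=\sum_i\omega_t^ig(\xi_t^i)$, and $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. Constants $C$ may change from line to line. Constants and $o(\beta)$ terms may depend on fixed parameters, but never on the rule, the time index, or the starting point.

For the diffusion, each child is driven during each step by its own Brownian increment, and these increments are included in the history. Concatenating them along the ancestors of a particle gives its *ancestral noise*. By (1) and induction, every nonnegative function $F$ of an ancestral path and its noise satisfies
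$$\mathbb E\sum_i\omega_t^iF(\text{ancestry of }\xi_t^i)=\mathbb EF(\text{a single copy of the chain up to time }t). \tag{4}$$
This is the unbiased property of [1, 22]. We denote a single copy by $(\xi_t)$ and its noise by $B$.

### 5.2. Doob martingale and balanced selection

Let $h_j=\sum_{s<j}(K^sf-p)$. As in [1], we use the Doob martingale
$$D_t=\mathbb E[T(\theta_T-p)\mid\mathcal F_t]=\sum_{s<t}(Z_s-p)+\langle h_{T-t}\rangle_t,\qquad0\le t\le T. \tag{5}$$

**Lemma 1.** Algorithm 1 satisfies (1) and (2).

*Proof.* If $S_+=0$, every parent of positive weight has $\psi_i=S$, and the claim is clear. Otherwise, note that also $S_+=\sum_i\omega_t^i(S-\psi_i)_+$. Writing $\psi_j-\psi_i=(\psi_j-S)+(S-\psi_i)$ shows that the probabilities in Step 1 sum to one.

A parent with $\psi_i\le S$ has expected mass $\omega_t^i\sum_j\omega_t^j(\psi_j-S)_+/S_+=\omega_t^i$. The other case is symmetric, so (1) holds.

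Finally, $v_i\psi_i+v_j\psi_j=S$. Parent $i$ has at least $nv_i\psi_i/S$ children, and at most $n$. Parent $j$ has more than $N-1-nv_i\psi_i/S=nv_j\psi_j/S$ children. This gives (2). ∎

**Lemma 2.** Let $1<q\le2$ and $0<\gamma\le1$. Let $\Psi\ge\psi$ be bounded, with $|h_j|\le M_1\Psi$ for all $j$. Suppose that for all points $x_j$ and probability weights $\hat\omega^j$ satisfying (2), independent $X_j\sim K(x_j,\cdot)$ obey
$$\Big\|\sum_j\hat\omega^j\Psi(X_j)\Big\|_q\le(1-\gamma)S+\gamma M_2 . \tag{6}$$
Then Algorithm 1 satisfies
$$\|\theta_T-p\|_q\le4M_1\max(\Psi(x_0),M_2)\,T^{1/q-1}.$$

*Proof.* Apply (6) conditionally on $\hat{\mathcal F}_t$, with $S=\langle\psi\rangle_t\le\langle\Psi\rangle_t$. This gives
$$\|\langle\Psi\rangle_{t+1}\|_q\le(1-\gamma)\|\langle\Psi\rangle_t\|_q+\gamma M_2 ,$$
so $\|\langle\Psi\rangle_t\|_q\le\max(\Psi(x_0),M_2)$ for all $t$.

By (5), $D_t-D_{t-1}$ is $\langle h_{T-t}\rangle_t$ minus its conditional mean. Hence $\|D_t-D_{t-1}\|_q\le2M_1\|\langle\Psi\rangle_t\|_q$, and also $|D_0|\le M_1\Psi(x_0)$. The result follows from the von Bahr–Esseen martingale inequality [20],
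$$\mathbb E|D_T|^q\le|D_0|^q+2\sum_{t=1}^{T-1}\mathbb E|D_t-D_{t-1}|^q,$$
where we used $D_T=D_{T-1}$. ∎

### 5.3. Fractional moments

At each step, call the child of largest weight *heavy*, breaking ties by index. Call the other $n$ children *light*. The heavy child has weight at least $1/N$, and after mutation we call it the heavy particle.

For $r\le t$, let $\mathcal A_{r,t}$ be the set of particles at time $t$ whose ancestors at steps $r,\dots,t-1$ were all light children. In particular, $\mathcal A_{t,t}$ contains every particle.

Let $\Gamma_s^1,\dots,\Gamma_s^N\ge0$ be $\mathcal F_{s+1}$-measurable. Suppose that, given $\hat{\mathcal F}_s$, they are i.i.d. with a nonrandom law of mean one. Let $\mathcal E_{r,t}^i$ be the product of these factors over the ancestors of $\xi_t^i$ at steps $r,\dots,t-1$. For $0<q<1$, put
$$\rho_s=\mathbb E\Big(\frac1n\sum_{j=1}^n\Gamma_s^j\Big)^q,\qquad Y_{r,t}=\sum_{i\in\mathcal A_{r,t}}\omega_t^i\mathcal E_{r,t}^i .$$

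Fractional moments are a classical tool for multiplicative cascades [16]. The next lemma adapts them to arbitrary selection rules, and it drives all our lower bounds.

**Lemma 3.** For every rule and every initial ensemble,
$$\mathbb E[Y_{r,t}^q\mid\mathcal F_r]\le\rho_r\cdots\rho_{t-1}, \tag{7}$$
$$\mathbb E\Big(\sum_{i=1}^N\omega_t^i\mathcal E_{r,t}^i\Big)^q\le N(t-r+1)\,\rho_r\cdots\rho_{t-1}. \tag{8}$$

*Proof.* For each light child $j$ at step $t$, set $y_j=\hat\omega_t^j\mathcal E_{r,t}^{\mathrm{par}(j)}$ if its parent is in $\mathcal A_{r,t}$, and $y_j=0$ otherwise. Then $Y_{r,t+1}=\sum_jy_j\Gamma_t^j$.

The function $y\mapsto\mathbb E(\sum_jy_j\Gamma_t^j)^q$ is concave and symmetric in its $n$ arguments. For a given sum, it is therefore largest when they are equal. Thus
$$\mathbb E[Y_{r,t+1}^q\mid\hat{\mathcal F}_t]\le\rho_t\Big(\sum_jy_j\Big)^q .$$
By (1), $\mathbb E[\sum_jy_j\mid\mathcal F_t]\le Y_{r,t}$. Jensen's inequality and $Y_{r,r}=1$ now give (7).

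Let $\mathcal E_{r,s}^*$ be the product belonging to the heavy particle at time $s$. Sorting particles by their last heavy ancestor gives
$$\sum_i\omega_t^i\mathcal E_{r,t}^i\le Y_{r,t}+\sum_{s=r+1}^t\mathcal E_{r,s}^*Y_{s,t}. \tag{9}$$
Since the heavy particle has weight at least $1/N$,
$$\mathbb E(\mathcal E_{r,s}^*)^q\le N\,\mathbb E\sum_i\omega_s^i(\mathcal E_{r,s}^i)^q=N\prod_{l=r}^{s-1}\mathbb E(\Gamma_l^1)^q\le N\rho_r\cdots\rho_{s-1}.$$
The last step uses concavity again. Combining this with (7), (9) and the subadditivity of $x^q$ gives (8). ∎

For the diffusion we take
$$\Gamma_s^j=\exp\Big(\int_{s\tau}^{(s+1)\tau}v\cdot dB^j-\frac{\delta_s}2\Big),\qquad\delta_s=\int_{s\tau}^{(s+1)\tau}|v|^2, \tag{10}$$
where $v$ is deterministic, $|v|^2\le C\beta$ and $\int|v|^2\le C\beta$. Then $\delta_s\le C/\beta$.

The average of $n$ such factors has variance $(e^{\delta_s}-1)/n$ and third absolute central moment $O(\delta_s^{3/2})$. For $x\ge0$,
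$$x^q\le1+q(x-1)-\tfrac12q(1-q)(x-1)^2+C|x-1|^3 .$$
It follows that
$$\rho_r\cdots\rho_{t-1}\le\exp\Big(-\frac{q(1-q)}{2n}\int_{r\tau}^{t\tau}|v|^2+o(\beta)\Big). \tag{11}$$

### 5.4. Estimates for a single particle

This subsection uses standard Freidlin–Wentzell arguments [11]. A straight segment run at unit speed has action at most $C$ times its length. In particular, $V$ is Lipschitz.

For every $\eta>0$ there are $s_0,d_0>0$ such that each $x\in\bar\Omega$ is the start of two paths, with duration at most $s_0$ and uniformly bounded speed:

- **(P1)** a path of action at most $\eta$, ending at $x_0$ or at distance at least $d_0$ from $\bar\Omega$;
- **(P2)** a path of action at most $\Delta+\eta$, ending at distance at least $d_0$ from $\bar\Omega$.

For (P1), choose a fine finite net among the points in Assumption 1(b). Join $x$ to the net by a segment and follow the flow, adding a last short segment to $x_0$ if needed. For (P2), use (P1) with $\eta/2$. If that path ends at $x_0$, append a nearly optimal path to $\partial\Omega$ and a short outward segment.

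For a path $\varphi$ with bounded speed and duration, let $\tilde{\mathbb P}$ be the law of $\varphi+\sqrt{2/\beta}\,B$. By Girsanov's theorem, its relative entropy with respect to the law of (3) is
$$\frac\beta4\,\mathbb E\int\big|\dot\varphi-b(\varphi+\sqrt{2/\beta}\,B)\big|^2=\beta\mathcal I(\varphi)+O(\sqrt\beta).$$
The entropy inequality therefore gives, for every event $F$,
$$\tilde{\mathbb P}(F)\log\frac1{\mathbb P(F)}\le\beta\mathcal I(\varphi)+O(\sqrt\beta). \tag{12}$$

**Lemma 4 (Relaxation).**

(a) For every neighborhood $O$ of $x_0$ and every $A>0$, there is $\ell=e^{o(\beta)}$ such that $\mathbb P_x(\xi_0,\dots,\xi_{\ell-1}\notin O)\le e^{-A\beta}$ for all $x$.

(b) We have $p\ge e^{-\beta\Delta+o(\beta)}$.

(c) There is an integer $m=e^{o(\beta)}$, with $m\ge1/\tau$, such that $|K^sf-p|\le p^{\lfloor s/m\rfloor}$ for all $s$.

*Proof.* Fix a small $\eta$. In this proof $C$ does not depend on $\eta$, and $\beta$ is large.

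By (12), with probability at least $e^{-2\eta\beta}$ the diffusion stays within $\min(\eta,d_0)/2$ of (P1). The recycled process then comes within $\eta/2$ of $x_0$ by time $s_0+\tau$, either directly or by recycling. From there, apply (12) to the path that goes straight to $x_0$ and rests there, which has action at most $C\eta$. By the strong Markov property,
$$\mathbb P_x(|\xi_{t_1}-x_0|\le\eta)\ge e^{-C\eta\beta}\quad\text{for all }x,\qquad t_1=\lceil(s_0+1)/\tau\rceil .$$
Iterating this shows that the least $\ell$ in (a) is at most $e^{C\eta\beta+o(\beta)}$. Since $\eta$ is arbitrary, (a) follows.

Now start within $\eta$ of $x_0$, and use the same straight path for $t_2=\lceil1/\tau\rceil$ steps. Under $\tilde{\mathbb P}$ the process stays in $\Omega$ with probability tending to one, and its endpoint has a Gaussian law that does not depend on the start. For any Borel set $F$, either $F$ or its complement has Gaussian mass at least $1/2$. Applying (12) to that set gives
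$$|K^{t_1+t_2}(x,F)-K^{t_1+t_2}(y,F)|\le1-e^{-C\eta\beta}\quad\text{for all }x,y,F. \tag{13}$$
In particular, $\mu$ exists and is unique.

By (P2) and (12), $\mathbb P_x(\sigma\le s_0)\ge e^{-\beta(\Delta+2\eta)}$ for all $x$. Starting from $\mu$, we get $(\lceil s_0/\tau\rceil+1)p\ge e^{-\beta(\Delta+2\eta)}$, which proves (b).

Finally, let $m\ge1/\tau$ be the least integer for which the total variation contraction coefficient of $K^m$ is at most $p$. These coefficients are submultiplicative, so (13) and (b) give (c). ∎

The next lemma says that an exit forces the noise into one of subexponentially many fixed half-spaces.

**Lemma 5 (Covering).** Let $0<\Delta'<\Delta$ and $A>0$. There is $\ell=e^{o(\beta)}$ such that the following holds for each $t\ge1$. There is a deterministic set $\mathcal U_t$ of at most $e^{o(\beta)}$ functions $u$, supported in $[(t-\ell)_+\tau,\,t\tau]$, with $\int|u|^2=1$ and $|u|\le C$, for which
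$$\mathbb P_{x_0}\Big(f(\xi_t)=1,\ \int u\cdot dB<\sqrt{2\beta\Delta'}\ \text{ for all }u\in\mathcal U_t\Big)\le e^{-A\beta+o(\beta)}.$$

*Proof.* Let $0=V_0<\dots<V_\nu=\Delta$ consist of $0$, $\Delta$, and the values between them that $V$ takes at zeros of $b$ in $\bar\Omega$. For small $\eta$, define the *bands*
$$\{x\in\bar\Omega:\ V_{j-1}+\eta\le V(x)\le V_j-\eta\},\qquad j=1,\dots,\nu .$$
By Assumption 1(a), these compact sets contain no $\omega$-limit set. For such a set, the probability that (3) stays in it for a time $s_1$ is at most $e^{-A\beta}$, once $s_1$ and $\beta$ are large [11, Chapter 6, Lemma 1.9].

Take $\ell$ from Lemma 4(a) with $O=\{V<\eta/2\}$, and call $[(t-\ell)_+\tau,t\tau]$ the *window*. Divide time into *cells* $[i\delta,(i+1)\delta]$, where $\delta<1$ will be a small constant. Outside an event of probability $e^{-A\beta+o(\beta)}$, all of the following hold:

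1. The chain visits $O$ at a step in the window before step $t$. This is automatic if $t\le\ell$.
2. Within the window, no stay in a band lasts as long as $s_1+1$.
3. On each cell meeting the window, $\sqrt{2/\beta}\,B$ oscillates by at most $C\sqrt\delta$, where $C$ does not depend on $\delta$.

Items 2 and 3 use union bounds over $e^{o(\beta)}$ starting times.

Suppose also that $f(\xi_t)=1$. Then the window contains an interval without recycling on which $V(X)$ rises from at most $\eta/2$ to at least $\Delta$. This interval contains disjoint upward crossings of the $\nu$ bands, each staying inside its band.

Let $J$ be the set of cells contained in these crossings, so that $|J|\le\nu(s_1+1)/\delta$. During a crossing, $X$ moves by at most $C\sqrt\delta$ within any one cell. Hence
$$\sum_{i\in J}\big[V(X_{(i+1)\delta})-V(X_{i\delta})\big]\ge\Delta-2\nu\eta-C\sqrt\delta .$$

Put $\zeta_i=(B_{(i+1)\delta}-B_{i\delta})/\sqrt\delta$. On a cell in $J$, the linear interpolation $\varphi$ of $X$ satisfies $\dot\varphi-b(\varphi)=\sqrt{2/(\beta\delta)}\,\zeta_i+O(\sqrt\delta)$. The increase of $V$ is at most the action of this path, so
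$$V(X_{(i+1)\delta})-V(X_{i\delta})\le(1+\eta)\frac{|\zeta_i|^2}{2\beta}+\frac{C\delta^2}\eta .$$
Choose $\eta$, and then $\delta$, small enough. The last two displays show that $\zeta=(\zeta_i)_{i\in J}$ satisfies $(1-\eta)|\zeta|\ge\sqrt{2\beta\Delta'}$.

The dimension of $\zeta$ is bounded. So there is a vector $e$, in a fixed finite net of the unit sphere, with $e\cdot\zeta\ge(1-\eta)|\zeta|$. Let $u=e_i/\sqrt\delta$ on cell $i\in J$, and $u=0$ elsewhere. Then $\int u\cdot dB=e\cdot\zeta\ge\sqrt{2\beta\Delta'}$. There are only $e^{o(\beta)}$ possible pairs $(J,e)$, and we let $\mathcal U_t$ consist of the corresponding functions. ∎

Put $\bar p=\sup_tK^tf(x_0)$, so that $\bar p\ge p$. Lemma 5, the Gaussian tail bound and Lemma 4(b) give
$$p=e^{-\beta\Delta+o(\beta)},\qquad\bar p=e^{-\beta\Delta+o(\beta)}. \tag{14}$$
With $H=\sum_{s<m}K^sf$, Lemma 4(c) then gives, for large $\beta$,
$$-3mp\le h_j\le H+2mp\qquad\text{for all }j. \tag{15}$$

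### 5.5. Proof of the threshold: short runs

*Proof of Theorem 1(a).* Fix $0<q<1$, and apply Lemma 5 with $A=2\Delta$. For $u\in\mathcal U_t$, use the factors (10) with $v=\sqrt{2\beta\Delta'}\,u$, and put $r=(t-\ell)_+$.

A particle whose ancestral noise satisfies $\int u\cdot dB\ge\sqrt{2\beta\Delta'}$ has $\mathcal E_{r,t}^i\ge e^{\beta\Delta'}$. By (8) and (11), the total weight of these particles has $q$-th moment at most
$$\exp\Big(-q\beta\Delta'\Big(1+\frac{1-q}n\Big)+o(\beta)\Big).$$
By (4) and Jensen's inequality, the part of $Z_t$ covered by no $u$ has $q$-th moment at most $e^{-2q\beta\Delta+o(\beta)}$. By subadditivity, the displayed bound therefore also holds for $\mathbb EZ_t^q$.

Let $\Delta'\uparrow\Delta$. Subadditivity and (14) give
$$\mathbb E(\theta_T/p)^q\le(Tp)^{-q}\sum_{t<T}\mathbb EZ_t^q\le\exp\Big(\beta(1-q)\Big(c-\frac{q\Delta}n\Big)+o(\beta)\Big).$$
If $c<\Delta/n$, the exponent is negative for $q$ close to one. Markov's inequality finishes the proof. ∎

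### 5.6. Proof of the threshold: long runs

Let $\mathcal L=b\cdot\nabla+\beta^{-1}\nabla^2$, and let $0<\Delta'\le\Delta$. A *guide of height $\Delta'$* is a function $G=G_\beta$, lying in $W^{2,r}(\Omega)$ for every finite $r$, such that
$$G=1\text{ on }\partial\Omega,\qquad e^{-\beta\Delta'+o(\beta)}\le G\le C,\qquad|\nabla G|\le C\beta G,$$
$$G(x_0)\le\varepsilon,\qquad\mathcal LG\le-\gamma_0G+\varepsilon .$$
Here $\varepsilon=e^{-\beta\Delta'+o(\beta)}$, and $\gamma_0\in(0,1]$ satisfies $\log\gamma_0=o(\beta)$. Guides play the role of the subsolutions in [9]. Itô's formula holds for such functions [17, Section 2.10].

**Lemma 6.** There is a guide of height $\Delta$.

*Proof.* Put $s=m\tau\ge1$. Let $\chi$ interpolate linearly between $\chi(0)=1$, $\chi(s)=2$ and $\chi(2s)=0$, and vanish afterwards. Define
$$G_1(x)=\mathbb E_x\chi(\sigma)+4mp,\qquad P_1(x)=\mathbb P_x(\sigma\le s),\qquad P_2(x)=\mathbb P_x(s<\sigma\le2s).$$
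The Markov property gives
$$\mathbb E_x\chi(\sigma)=1+\frac1s\,\mathbb E_x\int_0^\sigma(P_1-2P_2)(X_r)\,dr .$$
So $G_1$ is the strong solution of $\mathcal LG_1=(2P_2-P_1)/s$ with boundary value $1+4mp$.

By Lemma 4(c), $P_2\le\sum_{t=m+1}^{2m}K^tf\le2mp$. Hence $P_1+4mp\le G_1\le2P_1+8mp$, and therefore
$$|\mathcal LG_1|\le G_1,\qquad\mathcal LG_1\le-\frac{G_1}{2s}+8mp,\qquad G_1(x_0)\le10m\bar p .$$

It remains to bound the gradient. In the variable $y=\beta x$, the bounded positive function $G_1$ solves
$$\nabla_y^2G_1+b\cdot\nabla_yG_1=k(y)G_1,\qquad|k|\le1 .$$
Its boundary value is constant, and the domains $\beta\Omega$ have uniformly smooth boundaries. Local $W^{2,r}$ estimates, in the interior and at the boundary [12, Theorems 9.11 and 9.13], together with Sobolev embedding, give $|\nabla_yG_1|\le C$.

Consequently $G_1\ge1/2$ within a fixed $y$-distance of the boundary, and $|\nabla_yG_1|\le CG_1$ there. At any other point, the interior estimate bounds $|\nabla_yG_1|$ by $C$ times the supremum of $G_1$ on a ball of fixed small radius. Harnack's inequality [12, Theorem 8.20] bounds this supremum by $C$ times the value at the center.

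Thus $|\nabla_xG_1|\le C\beta G_1$ everywhere. By (14), $G=G_1/(1+4mp)$ is a guide. ∎

**Proposition 4.** Let $G$ be a guide of height $\Delta'$. Let $1<q\le2$ and $0<a<n/(n+q-1)$. Run Algorithm 1 with $\psi=G^a$ on $\Omega$ and $\psi=G(x_0)^a$ on $\partial\Omega$. Then
$$\|\theta_T-p\|_q\le T^{1/q-1}e^{-a\beta\Delta'+o(\beta)} .$$

*Proof.* Let $g=G$ on $\Omega$ and $g=e^{-\gamma_0\tau}$ on $\partial\Omega$. We apply Lemma 2 with $\Psi=g^a$, which dominates $\psi$ for large $\beta$.

Note that $e^{\gamma_0\tau}g(X_{\tau\wedge\sigma})\le e^{\gamma_0(\tau\wedge\sigma)}G(X_{\tau\wedge\sigma})$. Itô's formula therefore gives
$$Kg\le e^{-\gamma_0\tau}g+\varepsilon\quad\text{on }\Omega. \tag{16}$$
On the boundary, $Kg=Kg(x_0)\le2\varepsilon$. Since $f\le2g$, it follows that $H\le2mg+4m^2\varepsilon$. By (15) and the bounds on $G$, we may take $M_1=e^{o(\beta)}$.

To prove (6), we may assume that all $x_j\in\Omega$, since a boundary point behaves like $x_0$. The function $\log G$ is $C\beta$-Lipschitz on $\bar\Omega$, and $\tau\le\beta^{-2}$. Hence
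$$|\log g(X_j)-\log g(x_j)|\le C\beta^{-1/2}(1+\Xi_j), \tag{17}$$
where $\Xi_j$ has the law of $\max_{s\le1}|B_s|$. In particular, $Kg/g\to1$ uniformly on $\Omega$. Put
$$S'=\sum_j\hat\omega^j(Kg(x_j))^a,\qquad\pi_j=\frac{\hat\omega^j(Kg(x_j))^a}{S'},\qquad z_j=\frac{g(X_j)}{Kg(x_j)}-1 .$$
The $z_j$ are independent with mean zero, and (2) gives $\pi_j\le(1+o(1))/n$. The sum in (6) equals $S'\sum_j\pi_j(1+z_j)^a$.

Consider $F(z)=\big(\sum_j\pi_j(1+z_j)^a\big)^q$. Its second derivative in $z_j$ is a nonnegative multiple of
$$(q-1)a\,\frac{\pi_j(1+z_j)^a}{\sum_i\pi_i(1+z_i)^a}-(1-a).$$
Our condition on $a$ says that $(q-1)a/n<1-a$. So for a small fixed $\delta$ and large $\beta$, the function $F$ is concave in each coordinate separately on $[-\delta,\delta]^N$.

Let $\tilde z_j$ be $z_j$ clipped to $[-\delta,\delta]$. By (17) and the Gaussian tails of $\Xi_j$, we have $\|z_j-\tilde z_j\|_2\le e^{-\beta/C}$. Jensen's inequality, applied one coordinate at a time, gives
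$$\mathbb EF(\tilde z)\le F(\mathbb E\tilde z)\le(1+e^{-\beta/C})^q .$$
Also $(1+z_j)^a\le(1+\tilde z_j)^a+|z_j-\tilde z_j|$. Using (16), we obtain
$$\Big\|\sum_j\hat\omega^j\Psi(X_j)\Big\|_q\le(1+2e^{-\beta/C})S'\le(1+2e^{-\beta/C})\big(e^{-a\gamma_0\tau}S+\varepsilon^a\big).$$
Since $\gamma_0\tau$ tends to zero subexponentially, (6) holds for large $\beta$ with $\gamma=a\gamma_0\tau/2$ and $M_2=2\varepsilon^a/\gamma$. Lemma 2 gives the result. ∎

*Proof of Theorem 1(b).* Use Lemma 6 and Proposition 4, with $a$ close to $n/(n+q-1)$. For every $q\in(1,2]$ and $\eta>0$, Algorithm 1 then achieves
$$\|\theta_T/p-1\|_q\le\exp\Big(-\beta(q-1)\Big(\frac cq-\frac\Delta{n+q-1}\Big)+\eta\beta\Big) \tag{18}$$
for large $\beta$. If $c>\Delta/n$, the exponent is negative for $q$ close to one and $\eta$ small. ∎

### 5.7. Flux carried by large weights

For Theorem 2, we show that a definite part of the flux must arrive with large weights, whatever the rule.

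**Proposition 5.** Fix $\kappa\in[0,1)$ and $\eta>0$, and put
$$w=e^{-\beta[(1-1/n)(1-\kappa)^2\Delta+\eta]},\qquad\alpha=e^{-\beta[(1+(n-1)\kappa^2)\Delta+\eta]} .$$
There is an integer $k=O(1/\tau)$ such that, for all large $\beta$, every initial ensemble and every rule, $W=\sum_{t<k}Z_t$ satisfies
$$\mathbb E[W1_{\{W\ge w\}}]\ge\alpha .$$

*Proof.* It suffices to prove this with $C\eta$ in place of $\eta$, for a constant $C$ that does not depend on $\eta$.

Some initial particle $i_0$ has weight at least $1/N$. If it lies on $\partial\Omega$, then $W\ge1/N$ and we are done. Otherwise, let $\varphi$ be the path (P2) from its position, and let $k=\lceil s_0/\tau\rceil+1$. Define
$$u=\sqrt{\beta/2}\,(\dot\varphi-b(\varphi)),$$
extended by zero. Then $\frac12\int|u|^2\le\beta(\Delta+\eta)$.

*Step 1: a change of measure.* We use a spine, as in [19]. Choose a particle at time $k-1$ according to its weight, and let $I_t$ be the index of its ancestor at time $t$. Call the resulting law $\mathbb P^*$. By (1), for $\mathcal F_t$-measurable $F^1,\dots,F^N\ge0$,
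$$\mathbb E^*F^{I_t}=\mathbb E\sum_i\omega_t^iF^i. \tag{19}$$
Weights do not change during mutation. So under $\mathbb P^*$, given $\hat{\mathcal F}_t$ and $I_{t+1}$, the noises at step $t$ are still independent Brownian motions.

Define $\mathbb Q$ from $\mathbb P^*$ by adding the following drifts to the noises, using Girsanov's theorem:

- The spine always receives drift $u$.
- At a step where the spine is light, the other $n-1$ light children receive drift $\kappa u$.
- All other noises are unchanged.

The density up to time $t$ has the form $\Lambda_t^{I_t}$, with each $\Lambda_t^i$ measurable with respect to $\mathcal F_t$. Its logarithm is half the integral of the squared drifts, plus a $\mathbb Q$-martingale of variance $O(\beta)$. By Doob's inequality, with $\mathbb Q$-probability tending to one,
$$\log\Lambda_t^{I_t}\le(1+(n-1)\kappa^2)\beta(\Delta+\eta)+\eta\beta\quad\text{for all }t<k. \tag{20}$$

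Under $\mathbb Q$ the spine's noise is $\tilde B+\int u$, where $\tilde B$ is a Brownian motion independent of $I_0$. Also $\mathbb Q(I_0=i_0)\ge1/N$. Given $I_0=i_0$, Gronwall's inequality shows that, with probability tending to one, the spine stays within $d_0/2$ of $\varphi$ until it exits. Therefore
$$\mathbb Q\big(f(\xi_t^{I_t})=1\text{ for some }t<k\big)\ge1/N-o(1). \tag{21}$$

*Step 2: the weight of the spine.* For $r\le t<k$, let $F_{r,t}$ be the event that $I_t\in\mathcal A_{r,t}$, and that either $r=0$ or $I_r$ is the heavy particle. For each $t$, one of these events occurs.

Fix $r$ and $t$, and put
$$v=(1-\kappa)u,\qquad\mathcal J=\tfrac12\int_{r\tau}^{t\tau}|v|^2 .$$
Let $\mathbb P'$ be the law of the ensemble when every light child receives drift $\kappa u$ from step $r$ onwards. The conditional law of each selection is unchanged, so (1) holds under $\mathbb P'$. Define the factors (10) from $v$ and the $\mathbb P'$-Brownian motions. The proofs of (7) and (11) then apply under $\mathbb P'$.

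On $F_{r,t}$, the density factorizes:
$$\Lambda_t^{I_t}=\Lambda_r^*\cdot\frac{d\mathbb P'}{d\mathbb P}\Big|_{\mathcal F_t}\cdot\mathcal E_{r,t}^{I_t}.$$
Here $\Lambda_0^*=1$, and otherwise $\Lambda_r^*$ is the value for the heavy particle. Since $\mathbb E\sum_i\omega_r^i\Lambda_r^i=1$, we have $\mathbb E\Lambda_r^*\le N$. For $y>0$ and $0<q<1$, equations (19), (7) and (11) give
$$\begin{aligned}\mathbb Q\big(F_{r,t},\ \omega_t^{I_t}\mathcal E_{r,t}^{I_t}\le y\big)&\le\mathbb E'\Big[\Lambda_r^*\sum_{i\in\mathcal A_{r,t}}\omega_t^i\mathcal E_{r,t}^i\,1_{\{\omega_t^i\mathcal E_{r,t}^i\le y\}}\Big]\\&\le Ny^{1-q}\,\mathbb E'[\Lambda_r^*Y_{r,t}^q]\\&\le N^2y^{1-q}e^{-q(1-q)\mathcal J/n+o(\beta)} .\end{aligned}$$

Take $y=e^{\mathcal J/n-\eta\beta}$, and choose $q$ with $(1-q)(\Delta+\eta)\le\eta/2$. The bound is then at most $e^{-(1-q)\eta\beta/2+o(\beta)}$. It remains negligible after summing over the $e^{o(\beta)}$ pairs $(r,t)$.

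On $F_{r,t}$ we also have
$$\log\mathcal E_{r,t}^{I_t}=\mathcal J+\int_{r\tau}^{t\tau}v\cdot d\tilde B .$$
By Doob's inequality, all these stochastic integrals are at most $\eta\beta$ with probability tending to one. Since $\mathcal J\le(1-\kappa)^2\beta(\Delta+\eta)$, we conclude that, with $\mathbb Q$-probability tending to one,
$$\log\omega_t^{I_t}\ge-(1-1/n)(1-\kappa)^2\beta(\Delta+\eta)-2\eta\beta\quad\text{for all }t<k. \tag{22}$$

*Step 3: conclusion.* With $C\eta$ in the definition of $w$, inequality (22) implies $\omega_t^{I_t}\ge w$. By (19),
$$\mathbb E[W1_{\{W\ge w\}}]\ge\sum_{t<k}\mathbb E\sum_i\omega_t^if(\xi_t^i)1_{\{\omega_t^i\ge w\}}=\sum_{t<k}\mathbb E_{\mathbb Q}\bigg[\frac{f(\xi_t^{I_t})1_{\{\omega_t^{I_t}\ge w\}}}{\Lambda_t^{I_t}}\bigg].$$
By (20)–(22), the right side is at least $\alpha$ for large $\beta$. ∎

### 5.8. Proof of the error formula

*Proof of Theorem 2.* Put $c_2=4n\Delta/N^2$. To bound the error from above, use (18) with
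$$q=\frac{n-1}{\sqrt{n\Delta/c}-1}\in(1,2]\quad\text{if }c\le c_2,\qquad q=2\quad\text{if }c\ge c_2 .$$
In both cases, substitution gives $(q-1)\big(c/q-\Delta/(n+q-1)\big)=R(c)$.

To bound the error from below, fix any rule. Take $k,w,\alpha$ from Proposition 5 with $\eta<\Delta/n$. By (14), $w$ is exponentially larger than $\bar p$.

Divide the run into $\lfloor T/k\rfloor$ blocks of $k$ steps. For a block starting at $t$, let $W_t=Z_t+\dots+Z_{t+k-1}$. By (5) and (15),
$$D_{t+k}-D_t\ge W_t-(k+5m)p-\langle H\rangle_t .$$
By (4), $\mathbb E\langle H\rangle_t\le m\bar p$. So for large $\beta$ there is an event in $\mathcal F_t$, of probability at least $3/4$, on which
$$|D_{t+k}-D_t|\ge\tfrac12W_t1_{\{W_t\ge w\}}. \tag{23}$$
Proposition 5, applied conditionally, gives
$$\mathbb E[W_t1_{\{W_t\ge w\}}\mid\mathcal F_t]\ge\alpha. \tag{24}$$

Let $\lambda$ be any positive number with $\lambda\ge4\,\mathbb E|D_T|$. Then $\mathbb P(|D_t|\le\lambda)\ge3/4$ for each $t$. The function $\Phi(x)=\sqrt{\lambda^2+x^2}$ is convex, and $\Phi''\ge1/(C\lambda)$ on $[-2\lambda,2\lambda]$. Hence, for all real $x$ and $z$,
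$$\Phi(x+z)-\Phi(x)-\Phi'(x)z\ge C^{-1}|z|\min(1,|z|/\lambda)\,1_{\{|x|\le\lambda\}} .$$

Apply this to each block, with $x=D_t$ and $z=D_{t+k}-D_t$, and take expectations. The linear terms vanish. The event in (23) and $\{|D_t|\le\lambda\}$ both lie in $\mathcal F_t$, and their intersection has probability at least $1/2$. Using (24) and summing over the blocks,
$$\frac\lambda4\ge\mathbb E\Phi(D_T)-\Phi(D_0)\ge C^{-1}\lfloor T/k\rfloor\,\alpha\min(1,w/\lambda).$$
It follows that $\mathbb E|D_T|\ge e^{o(\beta)}\min\big(T\alpha,\sqrt{T\alpha w}\big)$. Dividing by $Tp$ and letting $\eta\downarrow0$, we obtain
$$\mathbb E|\theta_T/p-1|\ge e^{-\beta\max(R_1,R_2)+o(\beta)},$$
where
$$R_1=(n-1)\kappa^2\Delta,\qquad R_2=\tfrac12\Big[c-\Delta+(n-1)\kappa^2\Delta+\Big(1-\frac1n\Big)(1-\kappa)^2\Delta\Big].$$

A direct calculation gives
$$2(R_2-R_1)=c-\frac{(1+(n-1)\kappa)^2\Delta}n .$$
If $c\le c_2$, choose $\kappa=(\sqrt{nc/\Delta}-1)/(n-1)$, which lies in $(0,1/N]$. Then $R_1=R_2=R(c)$. If $c\ge c_2$, choose $\kappa=1/N$. Then $R_1\le R_2=c/2-\Delta/N=R(c)$. ∎

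*Proof of Proposition 1.* The upper bound is (18) with $q=2$. For the lower bound, note that (23) and (24) hold for all $N\ge2$ and $c>0$. Orthogonality of martingale increments gives
$$\operatorname{Var}(D_T)\ge\lfloor T/k\rfloor\,\alpha w/8 .$$
With $\kappa=1/N$, we have $\alpha w=e^{-\beta(2\Delta-2\Delta/N+2\eta)}$. Divide by $(Tp)^2$ and let $\eta\downarrow0$. ∎

### 5.9. Proofs for the examples

*Proof of Proposition 2.* For $0<\eta<1$, let $G=e^{(1-\eta)\beta(U-\Delta)}$. Then
$$\mathcal LG=(1-\eta)\big(\nabla^2U-\eta\beta|\nabla U|^2\big)G .$$
This is at most $-G$ except where $|\nabla U|^2\le C/\beta$. That set shrinks to $x_0$, so on it $\mathcal LG+G\le e^{-(1-\eta)\beta\Delta+o(\beta)}$. The other conditions are immediate, and $G$ is a guide of height $(1-\eta)\Delta$.

Multiplying $\psi$ by a constant does not change Algorithm 1. So Proposition 4, with $\eta$ small, gives (18) for functions $\psi$ of the stated form. ∎

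*Proof of Proposition 3.* Let $\Gamma_s^j$ equal $2$ on heads and $0$ on tails. Then $Z_t=0$ for $t<L$, and $Z_t=p\sum_i\omega_t^i\mathcal E_{t-L,t}^i$ otherwise. On $[0,2]$,
$$\sqrt x\le1+\tfrac12(x-1)-\tfrac1{12}(x-1)^2 .$$
So $\rho_s\le1-1/(12n)$ when $q=1/2$. The first claim follows from (8) and subadditivity.

For the second claim, let
$$g(x)=2^{x-L}(2-x/L),\qquad a=n/N,\qquad\psi=\Psi=g^a .$$
One checks that $2p\le g\le2$ and $Kg\le(1-\frac1{2L})g+p$. Moreover, $K^sf(x)=2^{-s}1_{\{s\ge L-x\}}$ for $s<L$, and $K^sf=p$ for $s\ge L$. Hence $|h_j|\le6L\Psi$.

Bonami's two-point inequality [5] states that, for $x,y\ge0$ and $1\le r\le2$,
$$\Big(\frac{x+y}2\Big)^2+(r-1)\Big(\frac{x-y}2\Big)^2\le\Big(\frac{x^r+y^r}2\Big)^{2/r}.$$
Take $r=1/a=1+1/n$, and write $\operatorname{Var}_K\Psi=K\Psi^2-(K\Psi)^2$. We get
$$\frac{(K\Psi)^2+n^{-1}\operatorname{Var}_K\Psi}\Psi\le\Psi\Big(\frac{Kg}g\Big)^{2a}\le\Big(1-\frac1{2L}\Big)\Psi+3p^a .$$

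By the Cauchy–Schwarz inequality and (2),
$$\mathbb E\Big(\sum_j\hat\omega^j\Psi(X_j)\Big)^2\le S\sum_j\hat\omega^j\,\frac{(K\Psi)^2+n^{-1}\operatorname{Var}_K\Psi}\Psi(x_j)\le\Big(\Big(1-\frac1{4L}\Big)S+\frac32p^a\Big)^2 .$$
Thus Lemma 2 applies with $q=2$, $\gamma=1/(4L)$, $M_1=6L$ and $M_2=6Lp^a$. Since $p^{2a-2}=4^{L/N}$, the claim follows. ∎
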